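# Möbius independence and 2-monotonicity: when it is lost, when it is kept

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Destercke's *Independence and 2-monotonicity: nice to have, hard to keep* states that the Möbius product of two 2-monotone lower probabilities is 2-monotone. This statement is false, so it has no proof at full strength: it already fails on two spaces of three elements. We replace it by a sharp statement with a short proof. For $k\ge 2$, a lower probability on a finite space has a 2-monotone Möbius product with every 2-monotone lower probability on a $k$-element space if and only if it is $k$-monotone. The companion claim, that the product is a conservative approximation of the usual independent products, is also false in general and holds under the same $k$-monotonicity assumption.

*Keywords:* lower probabilities, supermodularity, Möbius inverse, random set independence

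## 1. Introduction

Inference with a lower probability is much easier when it is 2-monotone, and joint models are much easier to specify when the variables are independent. Destercke [5] showed that strong independence, epistemic irrelevance and epistemic independence all destroy 2-monotonicity. He proposed instead to multiply the Möbius inverses of the marginals. Proposition 3 of [5], its main result, asserts that this always preserves 2-monotonicity. Proposition 4 asserts that the resulting model is more cautious than the other three.

Neither assertion holds as stated. What we prove in place of the first is the following: when the second space has $k\ge2$ elements, $k$-monotonicity of the first marginal is exactly what is needed to preserve 2-monotonicity for every 2-monotone second marginal.

The Möbius product predates [5]. It was studied for belief functions by Hendon et al. [8] and Ghirardato [7]. Products of more general capacities were studied by Koshevoy [9] and Denneberg [4]. As we recall this literature, it already notes that the Möbius product of general capacities need not be monotone, and we claim no priority for that phenomenon. The closest positive result we know is due to Bérczi et al. [1, Corollary 3.19]: a coverage function and an increasing submodular function have an increasing submodular tensor product. After passing to upper probabilities, this corresponds to the case where one marginal is a belief function, which we therefore regard as known. We know of no earlier statement of the equivalence in Theorem 2.

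This paper has two parts. After the preliminaries of Section 2, the first part concerns 2-monotonicity itself: Section 3 gives the counterexample, and Section 4 proves the corrected theorem. The second part, Section 5, treats conservative approximation and explains why changing the definition of the product cannot save all the claims of [5]. Sections 3, 4 and 5.1 are self-contained. Section 5.2 uses one published theorem, which is stated there.

## 2. Preliminaries

This section fixes notation and proves the one inequality on which the positive results rest. All spaces are finite and non-empty. We write $S-u$ for $S\setminus\{u\}$ and $t_+$ for $\max(t,0)$.

### 2.1. Lower probabilities and credal sets

A *lower probability* on $\mathcal X$ is a non-decreasing set function $P$ with $P(\emptyset)=0$ and $P(\mathcal X)=1$. Its upper probability is $\overline P(A)=1-P(\mathcal X\setminus A)$. Its credal set $\mathcal M(P)$ consists of the probabilities that dominate $P$ on all events.

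A set function $R$ is *supermodular* if $R(E\cup F)+R(E\cap F)\ge R(E)+R(F)$ for all $E,F$. It is enough to check that

$$R(G)-R(G-u)-R(G-v)+R(G-u-v)\ge0 \tag{1}$$

for all $G$ and all distinct $u,v\in G$. Indeed, (1) says that the gain from adding a point increases with the set, and one adds the points of $E\setminus F$ one at a time to $F$ and to $E\cap F$. For the same reason, a supermodular function that is zero on $\emptyset$ and non-negative on singletons is non-decreasing.

### 2.2. $k$-monotonicity and Möbius inverse

A lower probability $P$ is *$k$-monotone*, for $k\ge2$, if for all events $D_1,\dots,D_k$,

$$P\Big(\bigcup_i D_i\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}P\Big(\bigcap_{i\in I}D_i\Big). \tag{2}$$

Taking some $D_i$ empty gives the same inequality for fewer events. For $k=2$, (2) is supermodularity.

The *Möbius inverse* $m_P$ is defined by $P(C)=\sum_{A\subseteq C}m_P(A)$. In particular, $m_P(\emptyset)=0$. We call $P$ a *belief function* if $m_P\ge0$. The next lemma is a form of the characterization of Chateauneuf and Jaffray [3].

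**Lemma 1.** *A lower probability $P$ is $k$-monotone if and only if, for all $0\le j\le k$ and all events $C,D_1,\dots,D_j$,*

$$\sum\{m_P(A): A\subseteq C,\ A\not\subseteq D_1,\dots,A\not\subseteq D_j\}\ge0. \tag{3}$$

*For the "if" part, the case $j=k$, $C=\bigcup_iD_i$ suffices.*

*Proof.* By inclusion–exclusion, the sum equals

$$P(C)-\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}(-1)^{|I|+1}P\Big(\bigcap_{i\in I}(C\cap D_i)\Big).$$

If $P$ is $k$-monotone, this is at least $P(C)-P(\bigcup_i(C\cap D_i))\ge0$. For $j=k$ and $C=\bigcup_iD_i$, its non-negativity is (2). ∎

We call each condition $A\not\subseteq D_i$ an *exclusion*. Choosing the $D_i$ to be the sets $C-x$, $x\in C$, isolates $m_P(C)$. Hence belief functions are exactly the lower probabilities that are $k$-monotone for every $k$.

### 2.3. Möbius independence

Let $P$ and $Q$ be lower probabilities on $\mathcal X$ and $\mathcal Y$. Their *Möbius product* [5, Definition 1] is

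$$(P\otimes Q)(E)=\sum_{A\times B\subseteq E}m_P(A)\,m_Q(B),\qquad E\subseteq\mathcal X\times\mathcal Y.$$

Put $E^y=\{x:(x,y)\in E\}$ and $E_A=\{y:A\subseteq E^y\}$. Since $A\times B\subseteq E$ means $B\subseteq E_A$, summing over $B$ gives

$$(P\otimes Q)(E)=\sum_{A}m_P(A)\,Q(E_A). \tag{4}$$

The symmetric formula, with the roles of $P$ and $Q$ exchanged, also holds.

One family of marginals will serve as a test throughout. On a space of $k\ge2$ elements, let

$$U_k(B)=\frac{(|B|-1)_+}{k-1}.$$

This is 2-monotone, being a convex function of $|B|$. Its Möbius mass is $(-1)^{|B|}/(k-1)$ when $|B|\ge2$ and zero otherwise, because $\sum_{j\ge2}(-1)^j\binom bj=(b-1)_+$.

## 3. The case of 2-monotone marginals

The following example disproves Proposition 3 of [5].

**Example 1.** Take $\mathcal X=\mathcal Y=\{1,2,3\}$ and $P=Q=U_3$. Each pair has mass $1/2$ and the whole space has mass $-1/2$. So $R=P\otimes Q$ gives mass $1/4$ to each $2\times2$ rectangle, $-1/4$ to each $2\times3$ or $3\times2$ rectangle, and $1/4$ to $\mathcal X\times\mathcal Y$.

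Let $G=(\mathcal X\times\mathcal Y)-(3,3)$, $E=G-(1,1)$ and $F=G-(2,2)$. Table 1 counts the rectangles contained in each event.

| Event | $2\times2$ | $2\times3$ or $3\times2$ | $3\times 3$ | $R$ |
|---|---|---|---|---|
| $E\cup F=G$ | 5 | 2 | 0 | $3/4$ |
| $E$ | 2 | 0 | 0 | $1/2$ |
| $F$ | 2 | 0 | 0 | $1/2$ |
| $E\cap F$ | 0 | 0 | 0 | $0$ |

*Table 1: Rectangles and values in Example 1.*

Therefore

$$R(E\cup F)+R(E\cap F)=\tfrac34<1=R(E)+R(F),$$

and $R$ is not 2-monotone.

The example also locates the error in [5]. The proof there sums the masses of the rectangles that contain two given points and lie inside a given event, and then factors this sum into two marginal sums. The factorization is valid when the event is a rectangle, but not in general. For the points $(1,1)$ and $(2,2)$, the factored sum is $\frac14-\frac14-\frac14+\frac14=0$. Its last term comes from $\mathcal X\times\mathcal Y$, which does not lie in $G$, so the true sum over $G$ is $-\frac14$.

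## 4. Recovering 2-monotonicity

We now determine how much must be asked of one marginal if the other is to remain an arbitrary 2-monotone lower probability. The proof groups the terms of (4) by the value of $E_A$ and counts exclusions.

**Theorem 2.** *Let $P$ be a lower probability on $\mathcal X$, and let $|\mathcal Y|=k\ge2$. The following are equivalent:*

1. *$P$ is $k$-monotone;*
2. *$P\otimes Q$ is a 2-monotone lower probability for every 2-monotone lower probability $Q$ on $\mathcal Y$;*
3. *$P\otimes U_k$ is supermodular.*

*Proof.* **1 ⇒ 2.** The product equals $0$ on $\emptyset$, $1$ on $\mathcal X\times\mathcal Y$, and $P(\{x\})Q(\{y\})\ge0$ on $\{(x,y)\}$. So only supermodularity needs proof.

Let $Q_0(B)=Q(B)-\sum_{y\in B}Q(\{y\})$. This function is supermodular and vanishes when $|B|\le1$, so it is non-decreasing. By (4),

$$(P\otimes Q)(E)=\sum_yQ(\{y\})P(E^y)+R_0(E),\qquad R_0(E)=\sum_Am_P(A)\,Q_0(E_A).$$

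Each map $E\mapsto P(E^y)$ is supermodular, so it remains to check (1) for $R_0$.

Take distinct points $u=(x,y)$ and $v=(x',y')$ of $G$. Removing $u$ from $G$ replaces $G_A$ by $G_A-y$ if $x\in A$, and leaves it unchanged otherwise. The same holds for $v$. Hence only the sets $A$ containing both $x$ and $x'$ contribute, and the left side of (1) equals

$$\sum_{B\subseteq\mathcal Y}d(B)\sum\{m_P(A):x,x'\in A,\ G_A=B\}, \tag{5}$$

where

$$d(B)=Q_0(B)-Q_0(B-y)-Q_0(B-y')+Q_0(B-y-y').$$

We have $d(B)\ge0$, by supermodularity if $y\ne y'$ and by monotonicity if $y=y'$. Also $d(B)=0$ when $|B|\le1$. When $|B|\ge2$, the inner sum in (5) runs over the sets $A$ such that

$$A\subseteq\bigcap_{z\in B}G^z,\qquad A\not\subseteq\mathcal X-x,\qquad A\not\subseteq\mathcal X-x',\qquad A\not\subseteq G^z\ \text{ for } z\notin B.$$

There are $2+k-|B|\le k$ exclusions, so the inner sum is non-negative by Lemma 1.

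**2 ⇒ 3** is immediate.

**3 ⇒ 1.** Write $\mathcal Y=\{1,\dots,k\}$ and $R=P\otimes U_k$. Given $D_1,\dots,D_k$ with union $C$, define $E$ and $F$ by their sections:

$$(E^1,\dots,E^k)=(D_1,C,D_3,\dots,D_k),\qquad(F^1,\dots,F^k)=(C,D_2,D_3,\dots,D_k).$$

Expand $\Delta=R(E\cup F)-R(E)-R(F)+R(E\cap F)$ by (4). The four terms belonging to $A$ cancel unless $A\subseteq C$, $A\not\subseteq D_1$ and $A\not\subseteq D_2$. In that case $B=(E\cup F)_A$ contains $1$ and $2$, and the coefficient of $m_P(A)$ is

$$U_k(B)-U_k(B\setminus\{1\})-U_k(B\setminus\{2\})+U_k(B\setminus\{1,2\}).$$

This is $1/(k-1)$ if $B=\{1,2\}$, and zero otherwise. Moreover, $B=\{1,2\}$ means that $A\not\subseteq D_i$ for all $i\ge3$. Thus $(k-1)\Delta$ is the sum (3) with $j=k$. Since $\Delta\ge0$, Lemma 1 shows that $P$ is $k$-monotone. ∎

Theorem 2 identifies both the marginals and the spaces for which the claim of [5] is always valid.

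**Corollary 3.**

*(a) A lower probability has a 2-monotone Möbius product with every 2-monotone lower probability on every finite space if and only if it is a belief function.*

*(b) All pairs of 2-monotone lower probabilities on $\mathcal X$ and $\mathcal Y$ have a 2-monotone Möbius product if and only if $\min(|\mathcal X|,|\mathcal Y|)\le2$.*

*Proof.* The product with a one-point space is a copy of the other marginal. Part (a) then follows by letting $k$ vary in Theorem 2. The "if" part of (b) follows from the case $k=2$ and symmetry.

If both spaces have at least three elements, choose a three-element set $T\subseteq\mathcal X$ and put $P(A)=U_3(A\cap T)$. This $P$ is 2-monotone. As $m_P(T)=-1/2$, it is not 3-monotone by Lemma 1. So it is not $|\mathcal Y|$-monotone, and Theorem 2 applies. ∎

**Remark 1.** The condition in Theorem 2 is necessary when $Q$ ranges over all 2-monotone models, but not for each individual pair. For instance, if $Q$ is a belief function, then 2-monotonicity of $P$ is enough, by symmetry.

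**Remark 2.** The Möbius product is associative, and a product of belief functions is a belief function. Hence a product of any finite number of 2-monotone marginals is 2-monotone if at most one of them has negative masses. This covers the decision example in Section 7 of [5].

## 5. Properties of Möbius independence

We turn to the relation between the Möbius product and the other independent joint models.

### 5.1. Conservative approximation

The two epistemic irrelevance models are generated by the joint probabilities

$$\pi(x,y)=p(x)\,q_x(y)\qquad\text{and}\qquad\pi(x,y)=q(y)\,p_y(x), \tag{6}$$

respectively, where $p,p_y\in\mathcal M(P)$ and $q,q_x\in\mathcal M(Q)$. The credal sets for epistemic independence and strong independence are contained in both of these models.

Proposition 4 of [5] amounts to saying that every $\pi$ in (6) dominates $P\otimes Q$. Its proof treats the Möbius masses as if they were non-negative, and the next example shows that the conclusion can fail.

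**Example 2.** Let $\mathcal X=\mathcal Y=\{1,\dots,n\}$ with $n\ge5$, and take

$$P(A)=\big(1-|\mathcal X\setminus A|/3\big)_+,\qquad Q=U_n.$$

Both are 2-monotone, being convex in the cardinality, and both are dominated by the uniform probability. Let $E=\{(x,y):x\ne y\}$. The symmetric form of (4) gives

$$(P\otimes Q)(E)=\sum_{|B|\ge2}\frac{(-1)^{|B|}}{n-1}\Big(1-\frac{|B|}3\Big)_+=\binom n2\frac1{3(n-1)}=\frac n6 .$$

The product of the two uniform probabilities gives $E$ only $1-1/n<n/6$. So $P\otimes Q$ is not conservative, even relative to strong independence. For $n\ge7$ it takes a value above $1$, so it is not a lower probability and its credal set is empty.

The assumption of Theorem 2 repairs this claim as well.

**Proposition 4.** *Let $|\mathcal Y|=k\ge2$, let $P$ be $k$-monotone and let $Q$ be 2-monotone. Then every $\pi$ in (6) belongs to $\mathcal M(P\otimes Q)$. Consequently, the lower expectation of any function over $\mathcal M(P\otimes Q)$ is at most its lower expectation under either irrelevance assumption, epistemic independence or strong independence.*

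*Proof.* Fix an event $E$, and put

$$w(C,B)=\sum\{m_P(A):A\subseteq C,\ E_A=B\}.$$

This sum involves $k-|B|\le k$ exclusions, so $w\ge0$ by Lemma 1. By (4), $(P\otimes Q)(E)=\sum_Bw(\mathcal X,B)Q(B)$.

If $\pi(x,y)=q(y)p_y(x)$, then

$$\pi(E)\ge\sum_yq(y)P(E^y)=\sum_Am_P(A)\,q(E_A)=\sum_Bw(\mathcal X,B)\,q(B)\ge(P\otimes Q)(E).$$

If $\pi(x,y)=p(x)q_x(y)$, let $C_t=\{x:Q(E_{\{x\}})>t\}$ for $0\le t\le1$. Since $Q$ is non-decreasing, $Q(E_A)>t$ implies $A\subseteq C_t$. Hence

$$p(C_t)\ge P(C_t)=\sum_Bw(C_t,B)\ge\sum_{B:\,Q(B)>t}w(C_t,B)=\sum_{B:\,Q(B)>t}w(\mathcal X,B).$$

Integrating over $t$ gives $\sum_xp(x)Q(E_{\{x\}})\ge(P\otimes Q)(E)$, and the left side is at most $\pi(E)$. ∎

### 5.2. Factorization over Cartesian products

One might hope that another formula would have the properties claimed in [5] for all 2-monotone marginals. A known obstruction from matroid theory rules this out.

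A *polymatroid function* is a non-decreasing submodular set function that vanishes on $\emptyset$. A *tensor product* of polymatroid functions $\varphi$ and $\psi$ is a polymatroid function $\rho$ on the product space with $\rho(A\times B)=\varphi(A)\psi(B)$ for all $A,B$. We use the following result of Bérczi et al. ([1, Theorem 3.16]; see also [2, Theorem 7.1]), which builds on Las Vergnas [10].

> If a polymatroid function $\varphi$ has a tensor product with $\psi(B)=\min(|B|,2)$ on a three-element space, then $\varphi$ satisfies Ingleton's inequality. In particular, for points $a,b,c,d$, writing sets as words,
> $$\varphi(a)+\varphi(b)+\varphi(cd)+\varphi(abc)+\varphi(abd)\le\varphi(ab)+\varphi(ac)+\varphi(ad)+\varphi(bc)+\varphi(bd).$$

**Proposition 5.** *There are 2-monotone lower probabilities $P$ and $Q$, on spaces of four and three elements, for which no 2-monotone joint lower probability $R$ has either of the following properties:*

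*(a) $\overline R(A\times B)=\overline P(A)\,\overline Q(B)$ for all $A,B$;*

*(b) $R(A\times B)=P(A)Q(B)$ for all $A,B$, and $\mathcal M(R)$ contains every product of some $p\in\mathcal M(P)$ and some $q\in\mathcal M(Q)$.*

*Proof.* On $\mathcal X=\{a,b,c,d\}$ take the standard Vámos-type function $\varphi$. It is $0$ on $\emptyset$, $2$ on singletons, $3$ on pairs other than $cd$, and $4$ on all remaining sets. Adding a point to a set of size $0$, $1$, $2$ or $3$ increases $\varphi$ by an amount in $\{2\}$, $\{1,2\}$, $\{0,1\}$ or $\{0\}$, respectively. So $\varphi$ is a polymatroid function. It violates the displayed inequality, whose sides are $16$ and $15$.

Define $P$ by $\overline P=\varphi/4$, and let $Q=U_3$, so that $\overline Q=\psi/2$. Both are 2-monotone. Under (a), $8\overline R$ would be a tensor product of $\varphi$ and $\psi$, which is impossible.

It remains to see that (b) implies (a). The complement of $A\times B$ is $(A^c\times\mathcal Y)\cup(\mathcal X\times B^c)$, so supermodularity gives

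$$\overline R(A\times B)\le1-P(A^c)-Q(B^c)+P(A^c)Q(B^c)=\overline P(A)\,\overline Q(B).$$

A 2-monotone lower probability is the lower envelope of its credal set [6, 11]. We may therefore choose $p\in\mathcal M(P)$ and $q\in\mathcal M(Q)$ with $p(A)=\overline P(A)$ and $q(B)=\overline Q(B)$. Their product lies in $\mathcal M(R)$, which gives the reverse inequality. ∎

## 6. Conclusions

We first showed that Möbius independence does not preserve 2-monotonicity in general, so the main result of [5] cannot be proved as stated. The product can also fail to be conservative, and even fail to be a lower probability. For some marginals, no joint model at all is 2-monotone, conservative and factorizing.

The construction remains valid under an explicit assumption. If one marginal is 2-monotone on $k\ge2$ points and the other is $k$-monotone, their Möbius product is 2-monotone and conservative. The assumption on the second of these marginals cannot be weakened while the first remains arbitrary. It always holds when that marginal is a belief function.
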